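\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\spr}{\mathrm{sp}}
\newcommand{\um}{\underline{m}}
\newcommand{\ue}{\underline{e}}
\newcommand{\dg}{\dagger}
\newcommand{\wh}{\widehat}
\newcommand{\sm}{o_P(n^{-1/2})}

\title{Bayesian doubly robust coverage: Single nuisance draws,\\
the number of folds, and a subtracted variance}
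\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The doubly robust debiased Bayesian (DRDB) procedure of Sert, Chakrabortty and Bhattacharya builds a posterior for the average treatment effect from one draw of each nuisance function in each of $K$ folds. It stays consistent when one nuisance model is wrong. We ask whether its credible intervals then cover, and find that the answer depends on the single draw and on $K$. When the correct model has a regular posterior, we compute the limiting coverage, which can be arbitrarily close to zero. If the propensity model is the correct one, two folds reproduce exactly the variance of the estimator that knows the propensity score. We restore nominal coverage, whichever model is wrong, by adding the posterior variance of the plug-in term and \emph{subtracting} that of the bias term. The correction uses only posterior draws and applies to Gaussian process priors. Adding the posterior variance of the whole estimator instead has worst-case coverage $83.4\%$ at the $95\%$ level, and no multiple of it is safe. Finally we drop regularity. For any propensity prior about which the data carry $o(\sqrt n)$ information, the prior-averaged asymptotic variance is at most that of the known-propensity estimator if $K\ge3$, and between $1$ and $5/4$ times it if $K=2$. These bounds are sharp.
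\end{abstract}

\section{Introduction}

Estimating an average treatment effect (ATE) from observational data usually involves two nuisance functions, the outcome regression and the propensity score. Doubly robust estimators remain consistent if either is modeled correctly (Robins et al., 1994; Bang and Robins, 2005). An analyst who relies on this protection also needs it to extend to the reported interval.

Bayesian methods obtain Bernstein--von Mises (BvM) theorems for the ATE by adjusting the prior or the posterior (Ray and van der Vaart, 2020; Breunig et al., 2025; Yiu et al., 2025). These theorems concern consistently estimated nuisances. Sert, Chakrabortty and Bhattacharya (2025), henceforth SCB, introduced the DRDB procedure. It splits the ATE into a \emph{plug-in term} and a \emph{bias term}, and it evaluates both at a \emph{single} nuisance draw in each of $K$ folds. SCB prove a BvM theorem when both models are correct, and there neither the draw nor $K$ affects the limit. When one model is wrong they prove consistency. Their simulations with a wrong outcome model also show good coverage, which their theory does not address.

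We study what the single draw does to coverage when one model is wrong. In that case the estimator responds at first order to errors in the correct nuisance, so the noise of the draw does not vanish. There are three findings.

First, we obtain the \emph{exact limiting coverage} (Theorem~\ref{thm:limit}). With a correct propensity model, estimating the propensity score lowers the variance by some amount $b$, and drawing it raises the variance by $b/(K-1)$. The two effects cancel at $K=2$. The width of the DRDB interval reflects neither effect, and under either kind of misspecification its coverage can be arbitrarily small.

Second, the two terms in the DRDB decomposition supply a repair. Informally,
\begin{equation}\label{eq:slogan}
\text{sampling variance}=\text{naive variance}+\Var_{\rm post}(\text{plug-in term})-\Var_{\rm post}(\text{bias term}).
\end{equation}
The same formula holds whichever model is wrong, and it yields a \emph{doubly robust BvM theorem} (Theorem~\ref{thm:bvm}). Existing uses of nuisance posteriors add the posterior variance of the whole estimator (Antonelli et al., 2022; Wu et al., 2026). We find the worst-case coverage of every such additive rule under cross-fitting (Theorem~\ref{thm:add}).

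Third, the effect of $K$ can be determined \emph{without a Gaussian approximation to the nuisance posterior}. Theorem~\ref{thm:any} allows any propensity prior satisfying an information bound, including sparse priors with weak signals. On average over the prior, three or more folds never lose to knowing the propensity score. Two folds never gain, and they lose at most $25\%$ in variance.

Section~\ref{sec:setup} fixes notation and Section~\ref{sec:method} describes the procedures. Section~\ref{sec:theory} states the results and compares them with earlier work. Section~\ref{sec:num} gives examples and Section~\ref{sec:disc} concludes. Proofs are in the Supplement.

\section{Setup and preliminary assumptions}\label{sec:setup}

\subsection{Data and notation}
The data $\cD$ are $n$ independent copies of $Z=(Y,X,T)\sim P$, with $T\in\{0,1\}$ and $Y=Y(T)$. We write $Pf=\int f\,dP$, holding any randomness in $f$ fixed. As in SCB, a dagger marks a true value and an underline marks a posterior draw. The propensity score is $e^\dg(X)=P(T=1\mid X)$, and $m_t^\dg(X)=\E(Y\mid X,T=t)$. A pair $m=(m_1,m_0)$ is identified with the function $m_T(X)$, and $\tau_m=m_1-m_0$. The norm $\|\cdot\|$ is that of $L_2(P_X)$, with $\|m\|^2=\|m_1\|^2+\|m_0\|^2$.

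For fixed $K\ge2$, the data are split into equal folds $\cD_1,\dots,\cD_K$. The training set $\cD_k^-=\cD\setminus\cD_k$ has size $N=n(K-1)/K$. Averages over $\cD$, $\cD_k$ and $\cD_k^-$ are written $\PP_n$, $\PP_k$ and $\PP_{-k}$. Stochastic orders refer to the joint law of data and draws. Intervals have nominal level $2\Phi(z)-1$, where $z>0$.

\subsection{Identification}
\begin{assumption}\label{as:causal}
$T$ is independent of $\{Y(1),Y(0)\}$ given $X$, $PY^2<\infty$, and $2\ell\le e^\dg\le1-2\ell$ for some $\ell>0$.
\end{assumption}
The ATE is then $\Delta^\dg=P\tau_{m^\dg}$. Put
\[
\alpha_e=\frac{T}{e(X)}-\frac{1-T}{1-e(X)},\qquad \phi(m,e)=\tau_m+\alpha_e(Y-m).
\]
We abbreviate $\alpha^\dg=\alpha_{e^\dg}$, $\tau^\dg=\tau_{m^\dg}$ and $\phi^\dg=\phi(m^\dg,e^\dg)$, and likewise for starred nuisances. Since $P\tau_m=P(\alpha^\dg m)$,
\begin{equation}\label{eq:drift}
P\phi(m,e)-\Delta^\dg=-P\{(\alpha_e-\alpha^\dg)(m-m^\dg)\}.
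\end{equation}

\section{Methodology}\label{sec:method}

\subsection{The DRDB posterior}
For each $k$, fit posteriors for $m$ and $e$ on $\cD_k^-$ and take one draw from each, $\um_k$ and $\ue_k$. All draws are independent given $\cD$. Let $\wh p_k$ be the treated fraction in $\cD_k^-$; the fraction in $\cD$ may be used instead. From $\cD_k$ form three samples:
\[
\tau_{\um_k}(X_i)\ \ (\text{all units}),\qquad
\frac{\wh p_k\{Y_i-\um_{k,1}(X_i)\}}{\ue_k(X_i)}\ \ (T_i=1),\qquad
\frac{(1-\wh p_k)\{Y_i-\um_{k,0}(X_i)\}}{1-\ue_k(X_i)}\ \ (T_i=0).
\]
Let $\eta_{kj}$ and $c_{kj}$, for $j=1,2,3$, be their means and standard errors. DRDB gives each population mean a Student posterior, convolves the three, and averages over folds. Its output $\Pi^{\rm CF}$ is therefore the law of
\begin{equation}\label{eq:drdb}
\Delta^{\rm CF}=\wh\Delta+\frac1K\sum_{k,j}c_{kj}t_{kj},\qquad
\wh\Delta=\frac1K\sum_k(\eta_{k1}+\eta_{k2}-\eta_{k3}).
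\end{equation}
Here the $t_{kj}$ are independent Student variables, with degrees of freedom one less than the sample sizes. Put $\wh V_0=nK^{-2}\sum_{k,j}c_{kj}^2$. The \emph{DRDB interval} is the equal-tailed interval of $\Pi^{\rm CF}$.

We also consider the \emph{pooled interval} $\wh\Delta\pm z(\wh V/n)^{1/2}$. Here $\wh V$ is the average over $k$ of the sample variance of $\phi(\um_k,\ue_k)$ in $\cD_k$, so $\wh V/n$ is the naive variance in \eqref{eq:slogan}.

\subsection{A variance-corrected procedure}
The plug-in and bias terms of fold $k$ are
\[
A_k(m)=\PP_k\tau_m,\qquad B_k(m,e)=\PP_k\{\alpha_e(Y-m)\}.
\]
The correction uses their posterior distributions, and so needs further draws but no refitting. To avoid moment conditions, we measure variance by the \emph{spread} $\spr=\{\text{interquartile range}/(2\Phi^{-1}(3/4))\}^2$, which equals the variance for a normal law.

\paragraph{Centering step.} Let $\bar\Delta$ be the average over $k$ of the posterior median of $A_k(m)+B_k(m,e)$.

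\paragraph{Variance step.} Vary one nuisance under its fold-$k$ posterior, as the subscript indicates, and hold the other at its original draw:
\begin{align*}
\wh a&=\frac NK\sum_k\spr_m\{A_k(m)\},&
\wh b_m&=\frac NK\sum_k\spr_m\{B_k(m,\ue_k)\},\\
\wh d_m&=\frac NK\sum_k\spr_m\{A_k(m)+B_k(m,\ue_k)\},&
\wh b_e&=\frac NK\sum_k\spr_e\{B_k(\um_k,e)\}.
\end{align*}
Let $[x]$ be the point nearest to $x$ in the interval with endpoints $(\wh V^{1/2}\pm\wh d_m^{1/2})^2$. Define
\begin{equation}\label{eq:Sighat}
\wh\Sigma=\max\big\{[\wh V+\wh a-\wh b_m]-\wh b_e,\ 0\big\}.
\end{equation}
This is \eqref{eq:slogan} with a safeguard. The bracket lets us assume nothing about the shape of a wrong outcome posterior.

\paragraph{The corrected posterior.} Let $\Pi^{\rm cor}$ be the law of $\bar\Delta+(\wh\Sigma/\wh V_0)^{1/2}(\Delta^{\rm CF}-\wh\Delta)$, an affine recalibration of $\Pi^{\rm CF}$.

\begin{remark}[Why a variance is subtracted]
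There is an exact identity behind \eqref{eq:slogan}. Let the correct nuisance $\theta$ be drawn from any prior, fix the other working nuisance at any value, and do not split the sample. Write $\phi_\theta$ for the resulting $\phi$, with mean $\Delta_\theta$ and variance $V_\theta$, and assume finite second moments. Let $U=\PP_n\phi_\theta-\Delta_\theta$, which plays the role of the bias term. The error of $\E(\PP_n\phi_\theta\mid\cD)$ is the sum of the orthogonal variables $\E(U\mid\cD)$ and $\E(\Delta_\theta\mid\cD)-\Delta_\theta$. Since $\E U^2=\E V_\theta/n$,
\[
\E\{\E(\PP_n\phi_\theta\mid\cD)-\Delta_\theta\}^2
=\E\{V_\theta/n+\Var(\Delta_\theta\mid\cD)-\Var(U\mid\cD)\}.
\]
The naive variance already contains the posterior variance of $U$, and averaging over the posterior removes it.
\end{remark}

\section{Theory}\label{sec:theory}

\subsection{Conditions on the nuisance posteriors}
The first condition is essentially the contraction condition of SCB.

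\begin{assumption}\label{as:rate}
The draws satisfy $\ell\le\ue_k\le1-\ell$, after clipping if necessary. There are fixed $m^*$ and $e^*$, with $m^*-m^\dg$ bounded, such that $\|\um_k-m^*\|=O_P(\varepsilon_m)$ and $\|\ue_k-e^*\|=O_P(\varepsilon_e)$. Here $\varepsilon_m,\varepsilon_e\to0$ and $\sqrt n\,\varepsilon_m\varepsilon_e\to0$.
\end{assumption}

Following SCB, Case \textbf{C1} means that both limits are correct, \textbf{C2} that only $m^*=m^\dg$, and \textbf{C3} that only $e^*=e^\dg$. In the last two cases contraction alone allows a bias much larger than $n^{-1/2}$. We exclude this by asking that the \emph{correct} posterior obey a BvM theorem for linear functionals. Let $(R,W,\mu)$ stand for either $(Y,(X,T),m)$ or $(T,X,e)$.

\begin{definition}\label{def:reg}
The posterior of $\mu$ is \emph{regular} if there is a closed linear subspace $\cT$ of $\{s(R,W)\in L_2(P):\E(s\mid W)=0\}$, with orthogonal projection $\pi:L_2(P)\to\cT$, such that the following holds. For each bounded $g(W)$, with $\psi_g=\pi\{g(R-\mu^\dg)\}$, the posterior law of
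\[
\sqrt N\,\big[P\{g(\underline\mu-\mu^\dg)\}-\PP_{-k}\psi_g\big]
\]
converges weakly in probability to $\cN(0,P\psi_g^2)$.
\end{definition}

\begin{assumption}\label{as:reg}
One of the following holds: Case C1; Case C2 with a regular outcome posterior; or Case C3 with a regular propensity posterior and $\varepsilon_e=o(n^{-1/4})$.
\end{assumption}

A correctly specified smooth parametric model is regular under the conditions of the classical BvM theorem (van der Vaart, 1998, Theorem 10.1), by the delta method. Then $\cT$ is the span of the scores. Infinite-dimensional priors can also be regular.

\begin{proposition}[Gaussian process priors]\label{prop:gp}
Model $R$ given $W$ as Bernoulli with log-odds $f(W)$, or as $\cN(f(W),1)$. Give $f$ a centered Gaussian process prior with a bounded measurable kernel and separable reproducing kernel Hilbert space $\HH$. Suppose the model is correct with $f^\dg\in\HH$, and that
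\[
\kappa_n:=1+\sup\{\|f\|_\infty^2:\ Pf^2+\|f\|_\HH^2/n\le1\}=o(n^{1/3}).
\]
Then $P(\underline\mu-\mu^\dg)^2=O_P(\kappa_n/n)$. The posterior is regular, with $\cT=\{h(W)(R-\mu^\dg):h\in\overline\HH\}$, where the closure is in $L_2(P)$. This remains true after clipping propensity draws.
\end{proposition}

Suppose, for instance, that $\HH$ is the Sobolev space of order $s$ on $[0,1]^p$ and that the covariate density is bounded below. The Sobolev interpolation inequality gives $\kappa_n=O(n^{p/(2s)})$, so $s>3p/2$ suffices.

\subsection{Main results}\label{sec:main}
Let $\pi$ be the projection belonging to the correct model in Cases C2 and C3, and set $\pi=0$ in Case C1. Define
\begin{gather*}
u=\pi\phi^\dg,\qquad v=\pi\phi^*,\qquad a=Pu^2,\qquad b=Pv^2,\qquad d=P(u-v)^2,\\
V=\Var(\phi^*),\qquad V_0=\Var(\tau^*)+\E\Var\{\alpha^*(Y-m^*)\mid T\},\qquad \Sigma=V+a-b.
\end{gather*}
In this subsection Assumptions~\ref{as:causal}--\ref{as:reg} are in force. We also take $V,V_0,\Sigma>0$, which Theorem~\ref{thm:limit}(b) does not need.

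\begin{theorem}[Limiting coverage of DRDB]\label{thm:limit}\leavevmode
\begin{itemize}
\item[(a)] In probability, $\wh V_0\to V_0$, $\wh V\to V$ and $d_{\rm TV}\{\Pi^{\rm CF},\cN(\wh\Delta,V_0/n)\}\to0$.
\item[(b)] $\sqrt n(\wh\Delta-\Delta^\dg)$ converges in law to $\cN(0,\Sigma_K)$, where
\[
\Sigma_K=V+a-b+\frac{d}{K-1}.
\]
\end{itemize}
Hence the DRDB interval has limiting coverage $2\Phi(z\sqrt{V_0/\Sigma_K})-1$. For the pooled interval, $V_0$ is replaced by $V$.
\end{theorem}

\begin{corollary}\label{cor:two}\leavevmode
\begin{itemize}
\item[(a)] In Case C3, $\Sigma_K=V-\frac{K-2}{K-1}\,b$. The pooled interval has nominal limiting coverage when $K=2$. It is strictly conservative when $K\ge3$ and $b>0$.
\item[(b)] For every $K$, the infimum of the limiting coverage of the DRDB interval is zero, both over Case C2 and over Case C3. Over Case C2 the same holds for the pooled interval.
\end{itemize}
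\end{corollary}

In Case C3, $V$ is the asymptotic variance obtained by using $e^\dg$ in place of the draws. With two folds, a posterior draw therefore behaves like the true propensity score. The DRDB interval inherits part (a) whenever $V_0=V$.

\begin{theorem}[Doubly robust BvM theorem]\label{thm:bvm}
Let $\widetilde\phi=\phi^*+\pi(\phi^\dg-\phi^*)$, which has mean $\Delta^\dg$ and variance $\Sigma$. In each of Cases C1, C2 and C3,
\[
\bar\Delta=\PP_n\widetilde\phi+\sm,\qquad \wh\Sigma=\Sigma+o_P(1),\qquad
d_{\rm TV}\{\Pi^{\rm cor},\cN(\PP_n\widetilde\phi,\Sigma/n)\}=o_P(1).
\]
Thus equal-tailed intervals of $\Pi^{\rm cor}$ have nominal limiting coverage. In Case C1, and whenever $\phi^\dg-\phi^*\in\cT$, the variance $\Sigma$ equals the efficiency bound $\Var(\phi^\dg)$.
\end{theorem}

The procedure does not need to know $\cT$ or which case holds. In Proposition~\ref{prop:gp}, the efficiency condition is met whenever $\HH$ is dense in $L_2(P_W)$.

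It is more usual to add the posterior variance of the whole estimator. This variance is estimated by $\wh d/n$, where $\wh d=\wh d_m+\wh b_e$.

\begin{theorem}[No additive rule is valid]\label{thm:add}
Fix $\lambda>0$. Over all problems satisfying the assumptions above, the infimum of the limiting coverage of $\bar\Delta\pm z\{(\wh V+\lambda\wh d)/n\}^{1/2}$ is
\[
2\Phi\big(z\sqrt{\lambda/(1+\lambda)}\big)-1.
\]
\end{theorem}

At the $95\%$ level, $\lambda=1$ gives $83.4\%$. One might also try to repair DRDB by redrawing the nuisances for every posterior sample. In Case C2 this amounts to $\lambda=1/(K-1)$, and the infimum is $61.9\%$ for $K=5$.

\subsection{Arbitrary propensity priors}
Regularity can fail under variable selection with weak signals, or when the prior is informative at scale $n^{-1/2}$. We now drop it in Case C3 and average over the prior instead. All distributions, and the dimension of $X$, may depend on $n$. The constants $\ell,c,C>0$ are fixed.

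\begin{assumption}\label{as:any}
The laws of $X$ and of $Y$ given $(X,T)$ are nonrandom, and $|Y|\le C$. The true propensity score is drawn from a prior $\Pi_n$ on $[\ell,1-\ell]$-valued functions, and $\ue_k$ is drawn from its posterior given $\cD_k^-$. The function $\um_k$ is the output of any randomized learner applied to $\cD_k^-$, with $|\um_k|\le C$. There is a measurable family $m^*_e$, with $|m_e^*|\le C$, such that
\[
\E\|\um_k-m^*_{e^\dg}\|^2\le\varepsilon_m^2,\qquad V(e):=\Var_e\{\phi(m_e^*,e)\}\ge c.
\]
With $I_n$ equal to one plus the mutual information between $e^\dg$ and $\cD_k^-$, we have $I_n=o(\sqrt n)$ and $\varepsilon_m^2I_n\to0$.
\end{assumption}

The limit $m_e^*$ may be wrong, and it may depend on the propensity score. The last condition is the product-rate condition with $\varepsilon_e^2=I_n/n$. If the support of $\Pi_n$ has $L_2(P_X)$ metric entropy $H(\delta)$, then $I_n\lesssim1+H(\delta)+n\delta^2$ for every $\delta>0$ (Yang and Barron, 1999). For example, consider $s$-sparse logistic models with $p$ bounded covariates and coefficients of bounded $\ell_1$ norm. \emph{Every} prior on them has $I_n=O\{s\log(pn)\}$.

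\begin{theorem}[Sharp effect of the number of folds]\label{thm:any}
Under Assumption~\ref{as:any}, the sequence $\{n/V(e^\dg)\}^{1/2}(\wh\Delta-\Delta^\dg)$ is tight under the joint law of $e^\dg$, the data and the draws. Each of its limit laws is the law of an average of $K$ possibly dependent $\cN(0,K/(K-1))$ variables. The variance $\sigma^2$ of any such limit satisfies
\[
\frac1{K-1}\le\sigma^2\le1\quad\text{if }K\ge3,\qquad\qquad
1\le\sigma^2\le\frac54\quad\text{if }K=2.
\]
All four endpoints are attained.
\end{theorem}

Using $e^\dg$ in place of the draws gives $\sigma^2=1$. Three is therefore the smallest number of folds for which one draw per fold is never worse, in this sense, than knowing the propensity score.

\begin{remark}[The $\sqrt n$ threshold]
Let $Y=T$ and $\um_k=0$. The pair $(e^\dg,\ue_k)$ is exchangeable, so the bias of $\PP_k\phi(\um_k,\ue_k)$ is
\[
\E P\Big(\frac{e^\dg}{\ue_k}-1\Big)=\E P\,\frac{(e^\dg-\ue_k)^2}{2e^\dg\ue_k}\ge\frac12\,\E\|e^\dg-\ue_k\|^2.
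\]
This bias is negligible only if the squared propensity error is $o(n^{-1/2})$, which $I_n=o(\sqrt n)$ ensures.
\end{remark}

\subsection{Comparison with alternative strategies}
It is classical that estimating a correct propensity model lowers the variance (Robins et al., 1994; Hirano et al., 2003), and Pierce (1982) gave the general subtraction formula for substituting an efficient estimator. For parametric models, $\widetilde\phi$ is the familiar influence function, and sandwich formulas estimate $\Sigma$ (see Lunceford and Davidian, 2004). Theorems~\ref{thm:limit} and~\ref{thm:bvm} add the effect of the draws. They also express $\Sigma$ by one combination of posterior variances that is valid in all three cases and for infinite-dimensional models. It needs no derivatives. Unlike the Bayesian infinitesimal jackknife (Giordano and Broderick, 2023), it needs no likelihood evaluations.

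The closest work is that of Antonelli et al.\ (2022) and Wu et al.\ (2026), who add the posterior variance of the estimator to a naive variance. The latter prove that an additive approximation is conservative in expectation for a \emph{single} split. They also show that the usual cross-fitted variance can err in either direction. Under cross-fitting each fold serves for both training and testing, and
\[
\Sigma=V+d+2P\{(u-v)v\}.
\]
Theorem~\ref{thm:add} gives the exact cost of ignoring the last term, and \eqref{eq:Sighat} recovers it.

Frequentist methods for doubly robust inference alter the nuisance fits by targeting or calibration (Benkeser et al., 2017; Tan, 2020; van der Laan et al., 2024). They do not need Definition~\ref{def:reg} and are not superseded here. Our correction leaves the fitted posteriors as they are.

Theorem~\ref{thm:any} starts from a known fact: a pivot evaluated at one posterior draw has the same prior-averaged law as at the truth (Johnson, 2007; Gosselin, 2011; see Ding and Guo, 2023, for related propensity score tests). Ritov et al.\ (2014) study root-$n$ behavior of posteriors under the prior. The pivotal fact does not apply directly to DRDB, whose draws are evaluated on data they have not seen. To our knowledge, the regrouping argument that overcomes this, and the resulting sharp dependence on $K$, are new.

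\section{Numerical illustrations}\label{sec:num}
The following values come from the limiting formulas, not from simulation. All examples have standard normal noise. In A and B, $X=\pm1$ with equal probability, $e^\dg(-1)=q$, $e^\dg(1)=1-q$, and $m_1^\dg=m_0^\dg=X$.

\paragraph{Example A (Case C2).} The outcome model is saturated and the propensity model has only an intercept, so $e^*=1/2$. Then $V_0=V=b=4$, $\Sigma=a=1/\{q(1-q)\}$ and $d=a-4$.

\paragraph{Example B (Case C3).} The propensity model is saturated and the outcome model has only an intercept in each arm. Then $\Sigma=1/\{q(1-q)\}$, $b=d=4\{q^2+(1-q)^2\}^2\Sigma$ and $V_0=V=\Sigma+b$.

\paragraph{Example C (Case C2).} A logistic model doubles the propensity score in a stratum where treatment is rare. This is the family in the proof of Theorem~\ref{thm:add}, with $\rho=2$ and $L\to\infty$.

\begin{table}[h]
\centering
\caption{Limiting coverage of $95\%$ intervals, and length relative to the corrected interval. The additive rule has $\lambda=1$.}
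\begin{tabular}{lcccccc}
\toprule
&\multicolumn{4}{c}{Coverage}&\multicolumn{2}{c}{Relative length}\\
&DRDB, $K=2$&DRDB, $K=5$&Additive&Corrected&DRDB&Additive\\
\midrule
A, $q=0.25$&0.871&0.900&0.950&0.950&0.87&1.00\\
A, $q=0.10$&0.642&0.725&0.950&0.950&0.60&1.00\\
B, $q=0.25$&0.950&0.992&1.000&0.950&1.60&2.03\\
B, $q=0.10$&0.950&0.996&1.000&0.950&1.92&2.53\\
C&0.619&0.658&0.834&0.950&0.50&0.71\\
\bottomrule
\end{tabular}
\end{table}

The misspecified simulations of SCB use Case C3 and $K=5$, a combination that is conservative in Example B. Example A shows that Case C2 can undercover even with good overlap.

\section{Concluding discussion}\label{sec:disc}
Under misspecification, the single draw and the number of folds affect DRDB at first order. Its split into plug-in and bias terms also provides the two posterior variances needed to restore coverage.

The results have two main limits. In Case C2, regularity requires the outcome posterior to have the correct variance. For a continuous outcome this generally requires a correct noise model as well as a correct mean. Theorem~\ref{thm:any} is an average over the prior, and it does not assert nominal coverage at a fixed propensity score.

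\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Antonelli, J., Papadogeorgou, G. and Dominici, F. (2022). Causal inference in high dimensions: a marriage between Bayesian modeling and good frequentist properties. \emph{Biometrics} 78, 100--114.

Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. \emph{J. Amer. Math. Soc.} 17, 975--982.

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.

Benkeser, D., Carone, M., van der Laan, M. J. and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104, 863--880.

Breunig, C., Liu, R. and Yu, Z. (2025). Double robust Bayesian inference on average treatment effects. \emph{Econometrica} 93, 539--568.

Castillo, I. and Rousseau, J. (2015). A Bernstein--von Mises theorem for smooth functionals in semiparametric models. \emph{Ann. Statist.} 43, 2353--2383.

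Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Ding, P. and Guo, T. (2023). Posterior predictive propensity scores and $p$-values. \emph{Observational Studies} 9, 3--18.

Giordano, R. and Broderick, T. (2023). The Bayesian infinitesimal jackknife for variance. arXiv:2305.06466.

Gosselin, F. (2011). A new calibrated Bayesian internal goodness-of-fit method: sampled posterior $p$-values. \emph{PLoS ONE} 6, e14770.

Gu\'edon, O. (1999). Kahane--Khinchine type inequalities for negative exponent. \emph{Mathematika} 46, 165--173.

Hirano, K., Imbens, G. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. \emph{Econometrica} 71, 1161--1189.

Johnson, V. E. (2007). Bayesian model assessment using pivotal quantities. \emph{Bayesian Anal.} 2, 719--734.

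Kleijn, B. and van der Vaart, A. (2012). The Bernstein--von Mises theorem under misspecification. \emph{Electron. J. Stat.} 6, 354--381.

Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4, 359--412.

Lunceford, J. K. and Davidian, M. (2004). Stratification and weighting via the propensity score in estimation of causal treatment effects. \emph{Stat. Med.} 23, 2937--2960.

Pierce, D. A. (1982). The asymptotic effect of substituting estimators for parameters in certain types of statistics. \emph{Ann. Statist.} 10, 475--478.

Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Ann. Statist.} 48, 2999--3020.

Ritov, Y., Bickel, P. J., Gamst, A. C. and Kleijn, B. (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist. Sci.} 29, 619--639.

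Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.

Sert, G., Chakrabortty, A. and Bhattacharya, A. (2025). Bayesian semiparametric causal inference: Targeted doubly robust estimation of treatment effects. arXiv:2511.15904.

Spokoiny, V. (2023). Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 1044--1068.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48, 811--837.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wu, M., Miles, C. H. and Antonelli, J. (2026). Accounting for nuisance parameter uncertainty in two-stage, doubly robust, and double machine learning estimation. arXiv:2612.39181.

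Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. \emph{Adv. Neural Inf. Process. Syst.} 30.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{J. R. Stat. Soc. Ser. B}.
\par}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\large\bf Supplement\end{center}

\section{Preliminary results}

\begin{lemma}\label{lem:cf}
Suppose that Assumptions~\ref{as:causal}--\ref{as:rate} hold, or that Assumption~\ref{as:any} holds. In the latter case $P$ is the law of $Z$ given $e^\dg$.
\begin{itemize}
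\item[(a)] Let $h_n$ be a random function independent of $\cD_k$ given $e^\dg$, with $Ph_n^2=o_P(1)$. Then $(\PP_k-P)h_n=\sm$ and $\PP_kh_n^2=o_P(1)$.
\item[(b)] $\wh\Delta=K^{-1}\sum_k\PP_k\phi(\um_k,\ue_k)+\sm$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{as:causal}--\ref{as:reg},
\begin{equation}\label{eq:exp}
\PP_k\phi(\um_k,\ue_k)=\PP_k\phi^*+\PP_{-k}(u-v)+N^{-1/2}\xi_k+\sm,
\end{equation}
where $\xi_1,\dots,\xi_K$ are independent given $\cD$ and their conditional laws converge weakly in probability to $\cN(0,d)$. Moreover, in probability,
\[
(\wh a,\wh b_m,\wh d_m,\wh b_e)\to(a,b,d,0)\ \text{ in Case C2},\qquad
(\wh d_m,\wh b_e)\to(0,b)\ \text{ in Cases C1 and C3}.
\]
In Cases C1 and C3, $a=0$ and $d=b$.
\end{lemma}

The next lemma is the variance drop inequality (see Artstein et al., 2004).

\begin{lemma}\label{lem:drop}
Let $g_1,\dots,g_K$ be centered square-integrable functions of $K$ independent variables, where $g_k$ does not depend on the $k$th variable. Then $\E(\sum_kg_k)^2\le(K-1)\sum_k\E g_k^2$.
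\end{lemma}

We also use an inequality of Lov\'asz and Simonovits (1993) and Gu\'edon (1999). If $\nu$ is a log-concave probability measure on $\mathbb R^N$, $\cC$ is a symmetric convex body and $t\ge1$, then
\begin{equation}\label{eq:LS}
1-\nu(t\cC)\le\{1-\nu(\cC)\}^{(t+1)/2}.
\end{equation}

\section{Proofs of the main results}

\begin{proof}[Proof of Proposition~\ref{prop:gp}]
The argument is a Laplace approximation; see Castillo and Rousseau (2015) and Spokoiny (2023) for related results. Put $\epsilon=R-\mu^\dg$, $w=\Var(\epsilon\mid W)$ and $\delta=f-f^\dg$. Since $f^\dg$ is bounded, $w\le1$ is bounded away from zero. Below, sums run over the training set and $\delta_i=\delta(W_i)$. By Taylor's theorem the log-likelihood ratio is
\[
\sum_i(\epsilon_i\delta_i-w_i\delta_i^2/2)+r(\delta),\qquad |r(\delta)|\le\sum_i|\delta_i|^3.
\]
Let $Q$ be the Gaussian posterior obtained by dropping $r$.

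\emph{Step 1: moments under $Q$.} Let $k_x\in\HH$ represent evaluation at $x$. On $\HH$ define
\[
M=P(w\,k_W\otimes k_W),\quad \wh M=\PP_{-k}(w\,k_W\otimes k_W),\quad G=(M+I/N)^{-1/2},\quad D=G(\wh M-M)G.
\]
Put $\zeta_x=Gk_x$. Then $\|\zeta_x\|_\HH^2=\sup\{f(x)^2:P(wf^2)+\|f\|_\HH^2/N\le1\}\lesssim\kappa_n$. By conjugacy, $\delta$ has under $Q$ the mean $G(I+D)^{-1}s$ and the covariance kernel $N^{-1}\langle\zeta_x,(I+D)^{-1}\zeta_{x'}\rangle$, where
\[
s=\PP_{-k}(\epsilon\zeta_W)-N^{-1}Gf^\dg.
\]
Independence and $\|G\|_{\rm op}^2\le N$ give $\E\|D\|_{\rm HS}^2\lesssim\kappa_n^2/N$ and $\E\|s\|_\HH^2\lesssim\kappa_n/N$. We may therefore work on the design event $\|D\|_{\rm op}\le1/2$.

Given the design, $\delta(x)$ is the sum of three terms. The first is linear in the $\epsilon_i$, and has variance at most $2\|\zeta_x\|_\HH^2/N$ because $G\wh MG\preceq I+D$. The second is a constant, whose square is at most $4\|\zeta_x\|_\HH^2\|f^\dg\|_\HH^2/N$. The third is a centered Gaussian with variance at most $2\|\zeta_x\|_\HH^2/N$. Since $\E(\epsilon^4\mid W)\lesssim w^2$, the conditional fourth moment of $\delta(x)$ is $O(\kappa_n^2/N^2)$, uniformly in $x$. Thus, under $Q$,
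\begin{equation}\label{eq:gpmom}
P\delta^2=O_P(\kappa_n/N),\qquad \sum_i|\delta_i|^3=O_P\{(\kappa_n^3/N)^{1/2}\}=o_P(1).
\end{equation}

\emph{Step 2: the posterior is close to $Q$.} Choose $t_n\to0$ so slowly that $\cC=\{\sum_i|\delta_i|^3\le t_n\}$ has $Q(\cC)\to1$ in probability. The posterior law $\nu$ of the vector $(\delta_i)$ is log-concave. On $3\cC$ we have $|r|\le27t_n$, so
\[
\nu(3\cC)/\nu(\cC)\le\exp(54t_n)/Q(\cC)\to1.
\]
By \eqref{eq:LS} with $t=3$, the left side is at least $2-\nu(\cC)$. Hence $\nu(\cC)\to1$. Both laws of $f$ thus concentrate on $\cC$, where $r\to0$ uniformly, so their total variation distance tends to zero in probability. It suffices to prove the proposition for $Q$.

\emph{Step 3: linear functionals.} We have $|\mu-\mu^\dg|\le|\delta|$ and $|\mu-\mu^\dg-w\delta|\le\delta^2$. Clipping a propensity score changes it by at most $(\mu-\mu^\dg)^2/\ell$ and does not increase its error. So \eqref{eq:gpmom} gives the contraction rate, and also
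\[
P\{g(\mu-\mu^\dg)\}=P(wg\delta)+\sm.
\]
Let $y=G\,P(wgk_W)$ and $h_N=Gy$. Let $\iota:\HH\to L_2(wP)$ be the inclusion, and let $h$ be the projection of $g$ onto the closure of its range. Then $\psi_g=h\epsilon$. By the spectral theorem, $\iota h_N=\iota\iota^*(\iota\iota^*+I/N)^{-1}g\to h$. Also
\[
\|y\|_\HH^2=P(wgh_N)=P(wh_N^2)+\|h_N\|_\HH^2/N.
\]
It follows that $\|y\|_\HH^2\to P\psi_g^2$ and $\|h_N\|_\HH^2/N\to0$. Under $Q$, $P(wg\delta)$ is normal with variance $N^{-1}\{P\psi_g^2+o_P(1)\}$. Its mean is
\[
\langle y,(I+D)^{-1}s\rangle=\PP_{-k}(\epsilon h_N)-N^{-1}\langle h_N,f^\dg\rangle+O_P(\kappa_n^{3/2}/N)=\PP_{-k}\psi_g+\sm.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) The functions defining the three samples converge in $L_2(P)$ to their starred versions, as shown in the proof of Lemma~\ref{lem:cf}. Let $p=P(T=1)$. By Lemma~\ref{lem:cf}(a) and the law of large numbers, the quantities $nc_{kj}^2/K$, for $j=1,2,3$, converge in probability to
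\[
\Var(\tau^*),\qquad p\,\Var\{\alpha^*(Y-m^*)\mid T=1\},\qquad (1-p)\Var\{\alpha^*(Y-m^*)\mid T=0\}.
\]
Hence $\wh V_0\to V_0$, and in the same way $\wh V\to V$. Replacing the $3K$ Student variables in \eqref{eq:drdb} by standard normals costs $o_P(1)$ in total variation. It gives $\cN(\wh\Delta,\wh V_0/n)$, which proves (a).

(b) We have $K^{-1}\sum_k\PP_k=K^{-1}\sum_k\PP_{-k}=\PP_n$. Lemmas~\ref{lem:cf}(b) and~\ref{lem:exp} therefore give
\begin{equation}\label{eq:center}
\wh\Delta=\PP_n\widetilde\phi+\frac1{K\sqrt N}\sum_k\xi_k+\sm,\qquad \widetilde\phi=(\phi^*-v)+u.
\end{equation}
By \eqref{eq:drift}, $P\widetilde\phi=\Delta^\dg$. Since $\phi^*-v$ is orthogonal to $\cT$, $\Var(\widetilde\phi)=V-b+a$. The conditional characteristic function of $\sqrt n\sum_k\xi_k/(K\sqrt N)$ given $\cD$ converges in probability to that of a centered normal law with variance $nd/(KN)=d/(K-1)$. This term is thus asymptotically independent of $\PP_n\widetilde\phi$, and the central limit theorem proves (b). The coverage formulas follow by Slutsky's lemma.
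\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Part (a) follows from $a=0$ and $d=b$. For Case C2, let $q\to0$ in Example A. There $u=\alpha^\dg(Y-m^\dg)$ and $v=\alpha^*(Y-m^\dg)=\phi^*$. Hence $V_0=V=4$ and $\Sigma_K\ge1/\{q(1-q)\}\to\infty$.

For Case C3, take no covariates, $e^\dg=1/2$ with a uniform prior, $\um_k=0$, and $Y=\gamma T+\epsilon$ with independent standard normal $\epsilon$. Then $V_0=4$, $V=4+\gamma^2$ and $v=\gamma(2T-1)$. So $\Sigma_K=4+\gamma^2/(K-1)$, which is unbounded as $\gamma\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
By \eqref{eq:exp}, the posterior median in fold $k$ is $\PP_k\phi^*+\PP_{-k}(u-v)+\sm$. Averaging over $k$ gives the expansion of $\bar\Delta$.

The triangle inequality for $\widetilde\phi=\phi^*+(u-v)$ gives
\begin{equation}\label{eq:tri}
|\Sigma^{1/2}-V^{1/2}|\le d^{1/2},\qquad \Sigma^{1/2}\ge d^{1/2}-V^{1/2}.
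\end{equation}
So $\Sigma$ lies between the two values $(V^{1/2}\pm d^{1/2})^2$. In Case C2, Lemma~\ref{lem:exp} then shows that the bracket in \eqref{eq:Sighat} tends to $\Sigma$, while $\wh b_e\to0$. In Cases C1 and C3, $\wh d_m\to0$ forces the bracket to tend to $V$, so $\wh\Sigma\to V-b=\Sigma$.

Total variation is invariant under invertible affine maps. Theorem~\ref{thm:limit}(a) therefore puts $\Pi^{\rm cor}$ within $o_P(1)$ of $\cN\{\bar\Delta,\wh\Sigma V_0/(n\wh V_0)\}$, and so within $o_P(1)$ of $\cN(\PP_n\widetilde\phi,\Sigma/n)$. Under the final condition of the theorem, $\widetilde\phi=\phi^\dg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
By Lemma~\ref{lem:exp}, $\wh d\to d$ in every case. The limiting coverage is thus $2\Phi(z\sqrt{(V+\lambda d)/\Sigma})-1$. By \eqref{eq:tri} and the Cauchy--Schwarz inequality,
\[
\Sigma\le(V^{1/2}+d^{1/2})^2\le(1+1/\lambda)(V+\lambda d),
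\]
which gives the lower bound.

For sharpness, let $X$ be uniform on $\{0,1,L\}$, and let $Y$ be standard normal and independent of $(X,T)$. Use a saturated normal outcome model with a Gaussian prior. Fix $\rho>1$ and put $e^*(x)=1/\{1+\exp(x)\}$. At the three points $0,1,L$ set
\[
e^\dg=e^*+(\rho^{-1}-1)\,e^*(L)\,(L-1,\,-L,\,1).
\]
For large $L$ these values lie in $(0,1)$. The vector $(L-1,-L,1)$ is orthogonal to $1$ and to $x$, so $e^*$ solves the population score equations of logistic regression on $(1,X)$. With a Gaussian prior, that posterior contracts to $e^*$ at rate $n^{-1/2}$ (Kleijn and van der Vaart, 2012). All assumptions hold for each such $L$, with $u=\alpha^\dg Y$ and $v=\alpha^*Y=\phi^*$. In particular $b=V$ and $\Sigma=a$.

Let $L\to\infty$. On the cell $\{X=L,T=1\}$ we have $u=\rho v$, and this cell contributes $1/\{3\rho e^*(L)\}\to\infty$ to $V$. The other cells make bounded contributions to $a$, $d$ and $V$. Hence
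\[
(V+\lambda d)/\Sigma\to\{1+\lambda(\rho-1)^2\}/\rho^2,
\]
which equals $\lambda/(1+\lambda)$ at $\rho=1+1/\lambda$.

For the comment following the theorem, note that $V_0=V$ in Case C2. By \eqref{eq:center} and Theorem~\ref{thm:limit}(a), the law of $\sqrt n(\Delta^{\rm CF}-\bar\Delta)$ given $\cD$ alone then tends to $\cN\{0,V+d/(K-1)\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Roadmap.} We regroup the estimator so that each draw is evaluated on its own training set, where it is exchangeable with the truth. The resulting $K$ terms have known marginal laws. They depend on one another through the shared folds and through $e^\dg$, and we bound these two effects separately.

Write $e=e^\dg$, $e_k=\ue_k$ and $\phi_e=\phi(m_e^*,e)$, and let $P_e$ be the law of $Z$ given $e$. The value $\Delta^\dg=P_e\phi_e$ does not depend on $e$.

\emph{Step 1: exchangeability and rates.} The likelihood involves $e$ only through the law of $T$ given $X$. Given $(\cD_k^-,\um_k)$, the functions $e$ and $e_k$ are therefore independent with the same law. It follows that
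\begin{equation}\label{eq:mrate}
\E\|\um_k-m^*_{e_k}\|^2\le\varepsilon_m^2,\qquad \E\|m_e^*-m^*_{e_k}\|^2\le4\varepsilon_m^2.
\end{equation}
Let $\bar e_j$ be the posterior mean after $j$ observations. The chain rule for mutual information and Pinsker's inequality give $I_n\ge2\sum_{j=0}^{N-1}\E\|e-\bar e_j\|^2$. The risk $\E\|e-\bar e_j\|^2$ is nonincreasing in $j$, so
\begin{equation}\label{eq:erate}
\E\|e-e_k\|^2=2\E\|e-\bar e_N\|^2\le I_n/N.
\end{equation}
Put $h_k=\phi_{e_k}-\phi_e$ and $\omega^2=\varepsilon_m^2+I_n/N$. Then $|h_k|\le C_0$ for a constant $C_0$, and $\E P_eh_k^2\lesssim\omega^2$. By assumption, $\omega^2I_n\to0$.

\emph{Step 2: regrouping.} By \eqref{eq:drift}, \eqref{eq:mrate} and \eqref{eq:erate},
\[
\E|P_e\{\phi(\um_k,e_k)-\phi_{e_k}\}|\lesssim\varepsilon_m(I_n/N)^{1/2}=o(n^{-1/2}).
\]
Lemma~\ref{lem:cf} now gives $\wh\Delta=K^{-1}\sum_k(\PP_k\phi_e+P_eh_k)+\sm$. In this sum we may replace $\PP_k\phi_e$ by $\PP_{-k}\phi_e$, since both average to $\PP_n\phi_e$. Thus
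\begin{equation}\label{eq:regroup}
\wh\Delta=\frac1K\sum_k(\PP_{-k}\phi_{e_k}-r_k)+\sm,\qquad r_k=(\PP_{-k}-P_e)h_k.
\end{equation}

We bound $r_k$ by a change of measure, as in Xu and Raginsky (2017). Let $\E_0$ refer to the law under which $e_k\sim\Pi_n$ is independent of $(e,\cD_k^-)$. The actual law of $(e,\cD_k^-,e_k)$ has Kullback--Leibler divergence $I_n-1$ from it. For $0<t\le1/(2C_0)$, condition on $(e,e_k)$ and use $\exp(x)\le1+x+x^2$ for $|x|\le1$. This gives
\[
\E_0\exp(tN|r_k|-t^2NP_eh_k^2)\le2.
\]
By the Donsker--Varadhan inequality, $\E|r_k|\le t\,\E P_eh_k^2+I_n/(tN)$. Taking $t=(I_n/N)^{1/2}/(2C_0\omega)$ yields
\[
\E|r_k|\lesssim\omega(I_n/N)^{1/2}=o(n^{-1/2}).
\]

Define
\[
F_k(e)=\{N/V(e)\}^{1/2}(\PP_{-k}\phi_e-\Delta^\dg),\qquad f_k=F_k(e_k).
\]
By exchangeability, $f_k$ has the law of $F_k(e)$. Given $e$, the latter is a standardized sum of uniformly bounded independent variables. Hence $\E f_k=0$, $\E f_k^2=1$ and $\E f_k^4=O(1)$, and $f_k$ tends in law to $\cN(0,1)$ by the Berry--Esseen theorem. Also $|V(e_k)-V(e)|\lesssim(P_eh_k^2)^{1/2}+\|e_k-e\|=o_P(1)$. So \eqref{eq:regroup} becomes
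\[
\{n/V(e)\}^{1/2}(\wh\Delta-\Delta^\dg)=S_n+o_P(1),\qquad S_n=\{K(K-1)\}^{-1/2}\sum_kf_k.
\]
This proves tightness and the stated form of the limits. Since $\E S_n^4=O(1)$, it remains to bound $\E S_n^2$.

\emph{Step 3: the upper bound.} Put
\[
g_k=\E(f_k\mid\cD_k^-)=\E\{F_k(e)\mid\cD_k^-\},\qquad s=\E g_k^2\in[0,1],\qquad \beta=\E(g_k\mid e).
\]
Neither $s$ nor $\beta$ depends on $k$. We have $\E\{F_k(e)\mid e\}=0$ and $\E\{g_kF_k(e)\}=s$. Therefore
\[
\E\beta^2=\E[\beta\{g_k-sF_k(e)\}],\qquad \E\{g_k-sF_k(e)\}^2=s(1-s),
\]
and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:beta}
\E\beta^2\le s(1-s).
\end{equation}
Now decompose
\[
\sum_kf_k=K\beta+\sum_k(g_k-\beta)+\sum_k(f_k-g_k).
\]
The three parts are orthogonal. The terms $f_k-g_k$ are centered and independent given $(e,\cD)$, and each has second moment $1-s$. Given $e$, the folds are independent, so Lemma~\ref{lem:drop} applies to the middle sum. Consequently
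\[
\E S_n^2\le\frac{K^2\E\beta^2+K(K-1)(s-\E\beta^2)+K(1-s)}{K(K-1)}
=s+\frac{\E\beta^2+1-s}{K-1}\le s+\frac{1-s^2}{K-1},
\]
where the last step uses \eqref{eq:beta}. For $K\ge3$ the right side is increasing on $[0,1]$, with maximum $1$. For $K=2$ its maximum is $5/4$, at $s=1/2$.

\emph{Step 4: the lower bound.} For $k\ne l$, condition on $e$ and on all folds other than $\cD_k$ and $\cD_l$. Then $f_k$ and $f_l$ are independent with the same law, so $\E(f_kf_l)\ge0$. Hence $\E S_n^2\ge1/(K-1)$.

\emph{Step 5: sharpness.} Take no covariates, $Y=T$ and $\um_k=m_e^*=0$, so that $\phi_e=T/e$. A point mass prior gives $\sigma^2=1$. The uniform prior on $[1/4,3/4]$ has $I_n=O(\log n)$. For this prior Theorem~\ref{thm:limit}(b) applies at every interior $e$, with $a=0$ and $b=d=V$, and gives $\sigma^2=1/(K-1)$.

For $K=2$, take the $\mathrm{Beta}(N/2,N/2)$ prior restricted to $[1/4,3/4]$. Bounding the divergence from a fair coin by the chi-square divergence gives $I_n\le1+4N\E(e-1/2)^2\le2$. Let
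\[
\theta=2\sqrt N(e-1/2),\qquad x_k=2\sqrt N(\PP_{-k}T-1/2).
\]
Then $\theta$, $x_1-\theta$ and $x_2-\theta$ are asymptotically independent standard normals. Up to a restriction of vanishing probability, the posterior is a Beta law with mean $(1/2+\PP_{-k}T)/2$ and parameters summing to $2N$. Hence $2\sqrt N(e_k-1/2)=x_k/2+\chi_k$, where the $\chi_k$ are asymptotically $\cN(0,1/2)$ and independent of each other and of $(x_1,x_2)$. Therefore $f_k=x_k/2-\chi_k+o_P(1)$. The limiting covariance of $f_1$ and $f_2$ is $1/4$, so $\sigma^2=5/4$.
\end{proof}

\section{Proofs of the preliminary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cf}]
Part (a) is the usual cross-fitting bound (Chernozhukov et al., 2018). Condition on $(h_n,e^\dg)$ and apply the inequalities of Chebyshev and Markov.

For (b), under Assumption~\ref{as:any} read $m^*=m^*_{e^\dg}$ and $e^*=e^\dg$. The three functions
\[
\tau_{\um_k},\qquad H_{k1}=\frac{T(Y-\um_{k,1})}{\ue_k},\qquad H_{k0}=\frac{(1-T)(Y-\um_{k,0})}{1-\ue_k}
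\]
are within $o_P(1)$ of their starred versions in $L_2(P)$. Indeed, the weights are bounded, and truncating $Y-m^*$ shows that $P\{(\ue_k-e^*)^2(Y-m^*)^2\}=o_P(1)$. With $\widetilde p_k=\PP_kT$, direct calculation gives
\[
\eta_{k1}+\eta_{k2}-\eta_{k3}=\PP_k\phi(\um_k,\ue_k)+(\wh p_k-\widetilde p_k)\Big\{\frac{\PP_kH_{k1}}{\widetilde p_k}+\frac{\PP_kH_{k0}}{1-\widetilde p_k}\Big\}.
\]
By (a) and the law of large numbers, the expression in braces is within $o_P(1)$ of a quantity that does not depend on $k$. Finally, $\wh p_k-\widetilde p_k=O_P(n^{-1/2})$ and $\sum_k(\wh p_k-\widetilde p_k)=0$, for either choice of $\wh p_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Define
\[
\Lambda_1(m)=P\{\alpha^\dg(m-m^*)\},\quad \Lambda_2(m)=P\{\alpha^*(m-m^*)\},\quad \Lambda_3(e)=P\{(\alpha_e-\alpha^*)(m^\dg-m^*)\}.
\]
Let $(m,e)$ be any pair of independent draws from the fold-$k$ posteriors. By Assumption~\ref{as:rate}, $P\{(\alpha_e-\alpha^*)(m-m^*)\}=\sm$. Lemma~\ref{lem:cf}(a) then gives
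\begin{align}
A_k(m)&=A_k(m^*)+\Lambda_1(m)+\sm,\label{eq:A}\\
B_k(m,e)&=B_k(m^*,e^*)-\Lambda_2(m)+\Lambda_3(e)+\sm.\label{eq:B}
\end{align}
By Markov's inequality, the remainders are also negligible in conditional probability given $\cD$, or given $\cD$ and one of the two draws. A normal law, degenerate or not, has unique quartiles. Weak convergence in probability to such a law therefore implies convergence of medians and spreads. It remains to identify the limits.

\emph{Case C1.} Here $\Lambda_1=\Lambda_2$ and $\Lambda_3=0$. Take $\xi_k=0$.

\emph{Case C2.} Here $\Lambda_3=0$. Functions of $X$ are orthogonal to $\cT$, so $u=\pi\{\alpha^\dg(Y-m^\dg)\}$ and $v=\pi\{\alpha^*(Y-m^\dg)\}$. Apply Definition~\ref{def:reg} with $g=\alpha^\dg$, $g=\alpha^*$ and $g=\alpha^\dg-\alpha^*$. The three limiting variances are $a$, $b$ and $d$. Take $\xi_k=\sqrt N\{(\Lambda_1-\Lambda_2)(\um_k)-\PP_{-k}(u-v)\}$.

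\emph{Case C3.} Here $\Lambda_1=\Lambda_2$. Define the bounded function
\[
g^*=\frac{m_1^\dg-m_1^*}{e^\dg}+\frac{m_0^\dg-m_0^*}{1-e^\dg},
\]
which satisfies $\phi^*-\phi^\dg=g^*(T-e^\dg)$. Since $\E(\phi^\dg\mid X,T)=\tau^\dg(X)$ is orthogonal to $\cT$, we have $u=0$ and $v=\pi\{g^*(T-e^\dg)\}$. Expanding $1/e$ and $1/(1-e)$ gives
\[
\Lambda_3(e)=-P\{g^*(e-e^\dg)\}+O(\|e-e^\dg\|^2),
\]
and the last term is $\sm$. Apply Definition~\ref{def:reg} with $g=-g^*$, and take $\xi_k=\sqrt N\{\Lambda_3(\ue_k)+\PP_{-k}v\}$. Its limiting variance is $b=d$.

In each case, adding \eqref{eq:A} and \eqref{eq:B} gives \eqref{eq:exp}. Varying one nuisance at a time in them gives the stated limits of the spreads.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drop}]
Write the Hoeffding decomposition $g_k=\sum_Jg_{k,J}$, where $J$ runs over the nonempty subsets of $\{1,\dots,K\}$ that do not contain $k$. Components with different $J$ are orthogonal. Each $J$ occurs for at most $K-1$ values of $k$, so $\E(\sum_kg_{k,J})^2\le(K-1)\sum_k\E g_{k,J}^2$. Summing over $J$ proves the lemma.
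\end{proof}

\end{document}
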